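# On the Order of the Pattern Statistics that Govern the Inductive Bias of a CNN

Claude

*Autonomous unpublished manuscript*

## Abstract

In the orthogonal patterns problem of Brutzkus & Globerson, an image has $n$ patches: one determines the label and the others form a background. They proposed that the frequencies of individual patterns govern how much a max-pooling network trained by SGD relies on the background. We ask how many orders of co-occurrence statistics must agree between the two classes before SGD ignores the background. We prove that, for polynomially small initialization and a sufficiently small learning rate, the answer is $\Theta(\log n)$. If the statistics agree up to order $C\log n$, SGD converges to a network that classifies every possible image correctly, including images outside the support of the distribution. In contrast, there is a distribution whose statistics agree up to order $\lfloor\frac15\log_2 n\rfloor$ on which SGD learns a parity of the background and disregards the discriminative patch. Exchanging backgrounds between the classes then gives 100% error. Both results hold for every batch size and follow SGD until the loss is zero. For the minimum norm network, first order agreement suffices.

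## 1 Introduction

A common remedy for spurious correlations is to balance the data, so that each irrelevant feature is equally frequent in both classes. However, combinations of balanced features may still predict the label. One can go on to balance pairs, then triples, and so on, and it is not clear when one may stop.

The orthogonal patterns problem (Brutzkus & Globerson, 2020) is a natural place to study this. Its authors identified a property called Pattern Statistics Inductive Bias (PSI), by which the response of the trained network to a spurious pattern is controlled by the imbalance of that single pattern. Under PSI one may stop at order one. On the other hand, they showed that the network can fit any labeling of exponentially many backgrounds. This leads to the following question: *up to which order must the pattern statistics be balanced for SGD to ignore the background?*

We show that the required order is logarithmic in the number of patches $n$. It does not grow with the number of possible patterns or with the number of channels.

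For the upper bound, we show that a randomly initialized filter is almost blind to statistics of order above $C\log n$, and remains so during training. For the lower bound, we construct a distribution on which SGD chooses a parity of $\Omega(\log n)$ bits over a single pattern that predicts the label perfectly. In particular, PSI does not hold for all distributions with unbiased spurious patterns.

## 2 Related Work

Brutzkus & Globerson (2020) prove that PSI implies zero test error when individual spurious patterns are unbiased. They verify PSI empirically and prove it for two training points. A later version of that work (Brutzkus & Globerson, 2021) proves a generalization bound for layerwise training with backgrounds that are independent of the label. It tracks "lucky" filters that detect the discriminative pattern at initialization, an idea that also underlies our analysis. Yu et al. (2019) analyze a related task with an unbounded loss. These works do not consider higher order dependence between background and label.

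Other works study the competition between core and spurious features in fully connected networks. Qiu et al. (2024) model both features by Boolean functions, and LaBonte & Muthukumar (2026) prove that a linear shortcut suppresses an XOR signal. There the preferred feature has the lower degree, whereas in our lower bound it has unbounded degree and the ignored feature is linear. Our parity is carried by many patches, in line with the finding of Hermann et al. (2024) that networks favor features with a large footprint. Malach & Shalev-Shwartz (2021) show that CNNs learn functions of $O(\log n)$ consecutive bits, which fit inside a single filter window.

Our use of inclusion-exclusion is adapted from Indyk (2001), who showed that $O(\log\frac1\epsilon)$-wise independent hash functions are $\epsilon$-min-wise independent. Pătraşcu & Thorup (2016) proved a matching lower bound. In our setting the ordering is fully random, the sets have constrained moments, and the ordering changes with training. Replacing the loss by a linear one in the first phase of training is a standard device (e.g., Glasgow, 2024). For the last phase we use the relaxation argument of Motzkin & Schoenberg (1954).

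## 3 The Orthogonal Patterns Problem

**Data Generating Distribution:** There are $d$ orthonormal patterns, which we identify with their indices. Patterns $1$ and $2$ are discriminative and $\mathcal P_s=\{3,\dots,d\}$ are spurious. A *background* is a set $A\subseteq\mathcal P_s$ of size $n-1$. An *image* is either $x=A\cup\{1\}$, with label $y=1$, or $x=A\cup\{2\}$, with label $y=-1$. We consider distributions $\mathcal D$ over images, where $A$ may depend on $y$.

**Neural Architecture:** We write filters in the basis of patterns. Let $f_x(w)=\max\{0,\max_{i\in x}w_i\}$ and
$$N_W(x)=\frac1k\sum_{j=1}^k\left[f_x(w^{(j)})-f_x(u^{(j)})\right].\tag{1}$$
This is the network of Brutzkus & Globerson (2020), with weights multiplied by $k$. A filter $w$ *selects* $i\in x$ if $w_i=f_x(w)>0$.

**Training Algorithm:** The weights are initialized as IID $\mathcal N(0,\sigma^2)$ and trained on the hinge loss over a training set $S$ of size $m$. Let $G_W(x)$ be the array whose row is $e_i$ for a $w$-filter that selects $i$, $-e_i$ for a $u$-filter that selects $i$, and $0$ for a filter that selects nothing. The update is
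$$W_{t+1}=W_t+\frac h{m_0}\sum_{(x,y)\in S_t}\mathbb 1\{yN_{W_t}(x)<1\}\,y\,G_{W_t}(x).\tag{2}$$
The batch $S_t$ consists of $m_0\ge1$ independent uniform draws from $S$, or is all of $S$ (with $m_0=m$). In the original parameterization, $\sigma=k\sigma_g$ and $h=k\eta$.

**Parameters:** Throughout, we fix any constant $a>\frac12$ and assume
$$\sigma=n^{-a},\qquad 0<h\le\sigma^2n^{-9},\qquad k\ge n^5\log d.\tag{3}$$
The set $S$ is either an IID sample from $\mathcal D$ of size $m\ge dn^{12}/\sigma^2$, or any training set whose empirical distribution is $\mathcal D$. We have not optimized these polynomials. Asymptotic notation refers to $n\to\infty$ and is uniform in everything except $a$.

## 4 Higher Order Pattern Statistics

For $I\subseteq\mathcal P_s$, let $s_I=\mathbb E_{\mathcal D}[y\mathbb 1\{I\subseteq A\}]$. The statistics in PSI are the empirical versions of those with $|I|=1$.

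**Definition 4.1.** *A distribution is $r$-balanced if $s_I=0$ for all $|I|\le r$, including $I=\emptyset$. A network ignores the background if it classifies all $2\binom{d-2}{n-1}$ images correctly. The critical order $r^*$ is the least $r$ such that, for every $r$-balanced distribution, SGD converges with probability at least $\frac12$ to a network that ignores the background.*

Our main result follows from Theorems 6.1 and 7.1.

**Theorem 4.2.** *For all sufficiently large $n$ and all $d\ge2n$,*
$$\tfrac15\log_2n<r^*\le\lceil4(a+6)\ln n\rceil .$$

We first give informal intuition. A random filter selects the discriminative pattern with probability about $1/n$, so this pattern is learned in time $ht=O(n)$. The same filter ranks the spurious patterns at random. Its gradient depends on the probabilities that a background avoids the highest ranked patterns. For an $r$-balanced distribution these probabilities differ between the classes by only $e^{-\Omega(r)}$, while suitable backgrounds can be learned in time $e^{O(r)}$. The two time scales cross at $r=\Theta(\log n)$.

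## 5 Minimum Norm Networks Need Only First Order Balance

We first show that the logarithm comes from the optimization algorithm. Let $\langle W,W'\rangle$ be the Frobenius inner product divided by $k$, and $\|W\|$ the corresponding norm.

**Proposition 5.1.** *If the empirical distribution of $S$ is $1$-balanced, the unique minimum norm network with zero loss has $w^{(j)}=e_1$ and $u^{(j)}=e_2$ for all $j$.*

*Proof.* This network has zero loss and norm $\sqrt2$. For any zero loss network and any positive and negative training images $x^+,x^-$,
$$2\le N_W(x^+)-N_W(x^-)\le\frac1k\sum_j\left(\|w^{(j)}\|_2+\|u^{(j)}\|_2\right)\le\sqrt2\|W\|.$$
Equality forces each $w^{(j)}$ to be some $e_i$, where $i$ belongs to every positive training image and to no negative one. Balance gives $i=1$. The same argument applies to $u^{(j)}$. $\square$

## 6 Logarithmic Balance Implies that SGD Ignores the Background

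**Theorem 6.1.** *Let $\mathcal D$ be $r$-balanced with $r\ge4(a+6)\ln n$. With probability $1-o(1)$, SGD reaches zero loss after finitely many steps, and the final network satisfies*
$$\max_{(x,y)}|N_W(x)-y|=o(1),$$
*where the maximum is over all images.*

The background is allowed to determine the label. The theorem also covers every distribution with equally likely labels and backgrounds independent of the label.

The proof is given in Section B, and here we sketch it. The drift of a spurious coordinate is small as long as a random set of high ranked patterns stays above the bulk of the patterns. A small drift in turn preserves this property. Hence, up to negligible errors, only the discriminative coordinates grow. A comparison argument shows that they grow at the same average speed in both classes. Therefore all images reach margin $1$ almost simultaneously, and the remaining updates hardly change the network.

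## 7 Logarithmic Balance is Necessary

Let $d\ge2n$ and $q=\lfloor\frac15\log_2n\rfloor+1$. Choose disjoint *blocks* $B_{l,0},B_{l,1}\subset\mathcal P_s$ for $1\le l\le q$. The two blocks of pair $l$ have the same size $L_l$, where the $L_l$ differ by at most one and sum to $n-1$. For $\omega\in\{0,1\}^q$ define
$$A_\omega=\bigcup_lB_{l,\omega_l},\qquad\chi(\omega)=(-1)^{\omega_1+\dots+\omega_q}.$$
The distribution $\mathcal D_{par}$ draws $\omega$ uniformly and outputs the image with background $A_\omega$ and label $\chi(\omega)$. It is $(q-1)$-balanced. Indeed, a set $I$ of fewer than $q$ patterns misses some pair $l$, and flipping $\omega_l$ changes the label without changing whether $I\subseteq A_\omega$.

**Theorem 7.1.** *For $\mathcal D_{par}$, with probability $1-o(1)$, SGD reaches zero loss after finitely many steps, and the final network satisfies*
$$\max_\omega\ \max_{i\in\{1,2\}}\left|N_W(A_\omega\cup\{i\})-\chi(\omega)\right|=o(1).$$
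*In particular, it misclassifies every image that combines the discriminative pattern of one class with a background of the other.*

The proof is given in Section C. It shows that a fraction of at least $4^{-q}$ of the filters of the appropriate sign become detectors of each event $A\ne A_\omega$. These detectors grow at rate $2^{-q}/q$ and together compute the parity. The loss vanishes before the discriminative patterns have a noticeable effect.

**Relation to PSI:** PSI bounds each positive detection ratio by $b\max(-s_i/s_1,0)+c/\sqrt m$, where $s_i$ is the empirical imbalance of pattern $i$. For $\mathcal D_{par}$ this bound tends to $0$ in probability as $m\to\infty$. By Eq. 3 of Brutzkus & Globerson (2020), ratios that sum to less than $1$ imply that every positive image is classified correctly. This contradicts Theorem 7.1. Thus, for any fixed confidence level and large $n$, SGD does not satisfy PSI on $\mathcal D_{par}$ with any constants $b,c$.

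## 8 Conclusions

In the orthogonal patterns problem, whether SGD ignores the background is governed by pattern statistics of order $\Theta(\log n)$. Balancing any constant number of orders can leave the network entirely dependent on the background, even though the minimum norm solution ignores it. Our results concern the hinge loss and the regime in Eq. 3. We have not determined the constant in front of $\log n$, or whether it must grow as the initialization shrinks.

## A Preliminaries for Both Proofs

We assume that $n$ is sufficiently large. Every weight equals its initial value plus an integer multiple of $h/m_0$. Hence, almost surely, the coordinates of each filter are always distinct and nonzero.

By Hoeffding's inequality, with probability at least $1-2^de^{-2d}$, for all $b=\pm1$ and $T\subseteq\mathcal P_s$,
$$\left|\mathbb P_S(y=b,\ A\cap T=\emptyset)-\mathbb P_{\mathcal D}(y=b,\ A\cap T=\emptyset)\right|\le\sigma n^{-6}.\tag{4}$$
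We fix such an $S$.

Let $\tau$ be the first time at which some training image has $yN_{W_t}(x)\ge1$. The *free process* is Eq. 2 without the indicator, run on the same batches. It coincides with SGD through time $\tau$, and its filters do not interact.

The *drift* of a filter is its conditional expected increment divided by $h$. Let $M_t$ be the sum of its first $t$ centered increments in the free process. An increment has $\ell_1$ norm at most $h$, so Doob's inequality gives, for any horizon $H$,
$$\mathbb P\left(\max_{t\le H/h}\|M_t\|_2>\xi\right)\le hH/\xi^2.\tag{5}$$

The following lemma handles the steps after $\tau$.

**Lemma A.1.** *Let $W^*$ be a weight array and $D=\|W_\tau-W^*\|$. Suppose that for every $t\ge\tau$ with $\|W_t-W_\tau\|\le2D$, every training image satisfies $y\langle G_{W_t}(x),W^*\rangle\ge1+2h$. Then SGD almost surely reaches zero loss, and the final network satisfies $|N_W(x)-N_{W_\tau}(x)|\le3D$ for all images $x$.*

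*Proof.* Suppose that $\|W_t-W^*\|\le D$, so that the hypothesis applies. Let $\lambda$ be the fraction of the batch with margin below $1$. Since $N_W(x)=\langle G_W(x),W\rangle$ and $\|G_W(x)\|^2\le2$,
$$\|W_{t+1}-W^*\|^2-\|W_t-W^*\|^2\le-4h^2\lambda+2h^2\lambda^2\le-2h^2\lambda.$$
By induction this holds for all $t\ge\tau$. A nonzero $\lambda$ is at least $1/m_0$, so there are finitely many such steps. While the loss is positive, each step has $\lambda>0$ with probability at least $1/m$. Thus the loss reaches zero. Finally, $|N_W(x)-N_{W_\tau}(x)|\le\sqrt2\|W-W_\tau\|\le2\sqrt2D$. $\square$

## B Proof of Theorem 6.1

### B.1 Notations

We may assume $r=\lceil4(a+6)\ln n\rceil$. Set $H=3n$ and $\delta=\sigma/n^2$. In Sections B.1 and B.2 we consider the free process for $t\le H/h$.

For a $w$-filter write $v=w_1$, $v'=w_2$, and let $z$ be its spurious coordinates. Then $v$ is nondecreasing and $v'$ is nonincreasing. Its *gain* is $\gamma(t)=v(t)-v(0)\in[0,H]$. Everything below also applies to $u$-filters, with $v=u_2$, $v'=u_1$ and the labels exchanged. Let $\bar\gamma_{1}(t)$ and $\bar\gamma_{-1}(t)$ be the average gains of the $w$-filters and the $u$-filters. We write $\xi^+=\max\{\xi,0\}$.

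For $g\sim\mathcal N(0,\sigma^2)$, choose $\theta$ with $(n-1)\mathbb P(g>\theta+\delta)=\frac{r-3}4$. Then $\theta>0$ and $(n-1)\mathbb P(g>\theta-\delta)\le\frac{r+1}4$. For each filter define
$$U=\{i:z_i(0)>\theta+\delta\},\qquad V=\{i:z_i(0)>\theta-\delta\},$$
$$\Delta=\mathbb P_S(A\cap U=\emptyset)+\max_{T\subseteq V}\left|\mathbb E_S[y\mathbb 1\{A\cap T=\emptyset\}]\right|.$$
The filter is *good* if $\Delta H\le\delta/8$ and $\max_t\|M_t\|_2\le\delta/8$.

### B.2 Auxiliary Lemmas

**Lemma B.1.** *With probability $1-o(1)$, at most $k/n^2$ filters are not good.*

*Proof.* For each fixed $A$, we have $\mathbb P(A\cap U=\emptyset)\le e^{-(r-3)/4}$. For $T\subseteq V$, the Bonferroni inequalities give
$$\Big|\mathbb 1\{A\cap T=\emptyset\}-\sum_{I\subseteq T,\,|I|\le r}(-1)^{|I|}\mathbb 1\{I\subseteq A\}\Big|\le\binom{|A\cap V|}{r+1}.$$
By balance, $y$ times the sum has mean zero under $\mathcal D$. The right side does not depend on $T$, and its expectation over the initialization is at most $(\frac{r+1}4)^{r+1}/(r+1)!\le(e/4)^{r+1}$. Together with Eq. 4, this gives
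$$\mathbb E\Delta\le3e^{-r/4}+4\sigma n^{-6}\le7\sigma n^{-6}.$$
By Markov's inequality and Eq. 5, a filter fails to be good with probability $O(n^{-3})$. Another application of Markov's inequality concludes the proof. $\square$

**Lemma B.2.** *A good filter satisfies, for all $i\in\mathcal P_s$ and $t\le H/h$:*

1. $\max\{z_i(t),v(t)^+\}>z_i(0)-\delta$.
2. $z_i(t)<\max\{z_i(0),v'(0)\}+\delta$.
3. *If $i\notin V$ or $v'(0)\le\theta$, then $z_i(t)<z_i(0)+\delta$.*

*Proof.* Assume that the claims hold through time $t$, and consider any time up to $t$. Let $T=\{l:z_l>z_i\}$ and $\pi_\pm=\mathbb P_S(y=\pm1,\ i\in A,\ A\cap T=\emptyset)$. The drift of $z_i$ is
$$b_i=\pi_+\mathbb 1\{z_i>v^+\}-\pi_-\mathbb 1\{z_i>(v')^+\}.$$
Suppose that $z_i>v^+$. There are two cases.

- If $z_i\ge\theta$, then $T\cup\{i\}\subseteq V$ by part 3. Subtracting the signed avoidance probabilities of $T$ and $T\cup\{i\}$ gives $|\pi_+-\pi_-|\le2\Delta$.
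- If $z_i<\theta$, then $v^+<\theta$, and part 1 gives $U\subseteq T$. Hence $\pi_++\pi_-\le\Delta$.

Therefore $b_i\ge-2\Delta$ whenever $z_i>v^+$. Also, $b_i\le2\Delta$ unless $\theta\le z_i<v'(0)$. We now prove the claims at time $t+1$.

For part 1, let $t'$ be the first time with $z_i<v^+$, or $t+1$ if there is no earlier such time. Then $z_i(t')\ge z_i(0)-2\Delta H-\delta/8>z_i(0)-\delta$. If $t'\le t$, we also have $v(t+1)^+\ge v(t')^+>z_i(t')$.

For part 2, consider the last time at which $z_i\le\max\{z_i(0),v'(0)\}$. The next step adds at most $h$, and all later drifts are at most $2\Delta$. The total increase is at most $h+2\Delta H+\delta/4<\delta$.

For part 3, the event $\theta\le z_i<v'(0)$ has not occurred through time $t$, because either $z_i<\theta$ by the induction hypothesis or $v'(0)\le\theta$. So $z_i$ has increased by at most $2\Delta H+\delta/8<\delta$. $\square$

**Lemma B.3.** *There are numbers $g_t\ge ht(1-2^{-n})/(2n)$ such that with probability $1-o(1)$, for both labels $y$ and all $t\le H/h$,*
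$$(1-r/n)\,g_t-O(1/n)\le\bar\gamma_y(t)\le g_t+O(1/n).$$

*Proof.* For a given filter let $F(\xi)=\frac12\mathbb P_S(f_A(z(0))<\xi)$. For $\xi>0$, the set $\{i:z_i(0)\ge\xi\}$ either contains $U$ or is contained in $V$. For $\xi\le0$ the event in $F$ is empty. Hence $\mathbb P_S(y=b,\ f_A(z(0))<\xi)$ is within $\Delta$ of $F(\xi)$ for both $b=\pm1$.

Define $\psi_0(\xi)=\xi$ and $\psi_{t+1}=\psi_t+hF(\psi_t)$. Let $\Gamma_t(\xi)=\psi_t(\xi)-\xi\in[0,H]$.

The drift of $v$ is $\mathbb P_S(y=1,\ f_A(z(t))<v(t))$. For a good filter it is at most $F(v(t)+\delta)+\Delta$, by part 1 of Lemma B.2. Let $M^v_t$ be the $v$-coordinate of $M_t$ and put
$$\xi_t=v(t)-M_t^v+2\delta+\Delta(H-ht).$$
Then $\xi_t\ge v(t)+\delta$, and consequently $\xi_{t+1}\le\xi_t+hF(\xi_t)$. Since $F$ is nondecreasing, induction gives $v(t)\le\xi_t\le\psi_t(v(0)+3\delta)$.

If $v'(0)\le\theta$, part 3 of Lemma B.2 shows that the drift is at least $F(v(t)-\delta)-\Delta$. The same argument applied to $v(t)-M^v_t-2\delta-\Delta(H-ht)$ gives $v(t)\ge\psi_t(v(0)-3\delta)$. Thus every good filter satisfies
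$$\mathbb 1\{v'(0)\le\theta\}\,\Gamma_t(v(0)-3\delta)-3\delta\ \le\ \gamma(t)\ \le\ \Gamma_t(v(0)+3\delta)+3\delta.\tag{6}$$

Let $g_t=\mathbb E\,\Gamma_t(v(0))$. This is the same for both kinds of filters, because $F$ does not involve the labels. Moreover, $g_t\ge ht\,\mathbb EF(v(0))=ht(1-2^{-n})/(2n)$.

Shifting $v(0)$ by $3\delta$ changes its law by at most $3\delta/\sigma$ in total variation, and so changes the expectation by $O(1/n)$. The event $v'(0)\le\theta$ is independent of $(v(0),z(0))$ and has probability at least $1-r/n$.

The outer terms in Eq. 6 depend only on the initialization of the filter, and change by at most $h$ per step. By Hoeffding's inequality on a grid of $O(n^2)$ times, with probability $1-o(1)$ their averages are within $O(1/n)$ of their means for all $t$. Filters that are not good contribute $O(H/n^2)=O(1/n)$. $\square$

### B.3 Finishing the Proof of Theorem 6.1

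Fix $\frac12<a'<\min\{a,1\}$ and let $\epsilon=n^{-a'}$. For a filter and a background $A$ define
$$R(A)=\max\Big\{|v(0)|,\ |v'(0)|,\ \max_{i\in A}|z_i(0)|\Big\},\qquad Z_t(A)=\max\{R(A),f_A(z(t))\}.$$
The average of $R(A)$ over $k$ filters has mean $O(\sigma\sqrt{\log n})$. By Gaussian concentration, it exceeds its mean by $\sigma$ with probability at most $e^{-k/2}$. Take a union bound over the at most $d^n$ backgrounds.

By part 2 of Lemma B.2, $Z_t\le R+\delta$ for good filters, and $Z_t\le R+H$ for all filters. Hence, with probability $1-o(1)$, the average of $Z_t(A)$ over each kind of filter is at most $\epsilon$, for all $A$ and $t\le H/h$.

On an image with label $y$, a filter with output sign $y$ has value within $Z_t$ of $\gamma(t)$. A filter with the opposite sign has value in $[0,Z_t]$. So in the free process, for every image,
$$|yN_{W_t}(x)-\bar\gamma_y(t)|\le2\epsilon.\tag{7}$$
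At the end of the horizon $g_t\ge1.4$, and therefore $1\le\tau\le H/h$.

At time $\tau$, one average gain is at least $1-2\epsilon$. By Lemma B.3, both are at least $1-3\epsilon$. At time $\tau-1$ both are at most $1+2\epsilon$, since $S$ contains both labels. Consequently $|\bar\gamma_y(\tau)-1|\le3\epsilon$, and $|N_{W_\tau}(x)-y|\le5\epsilon$ for every image.

We now return to SGD itself. Let $\kappa=8\epsilon$, and obtain $W^*$ from $W_\tau$ by adding $\kappa\gamma(\tau)$ to the coordinate $v$ of every filter. Fix $t\ge\tau$ and a training image $(x,y)$. Write $\gamma=\gamma(\tau)$ and $Z=Z_\tau(A)$. We bound the contribution of each filter to $ky\langle G_{W_t}(x),W^*\rangle$.

- A filter with sign $-y$ contributes at least $-Z$.
- A filter with sign $y$ that selects $v$ contributes $v(0)+(1+\kappa)\gamma\ge(1+\kappa)\gamma-Z$.
- Any other filter with sign $y$ contributes a number $c$, equal to $z_i(\tau)$ if it selects $i\in A$, and to $0$ if it selects nothing. A spurious coordinate below $v$ cannot increase, so it stays below $v$. In both cases this gives $v(\tau)\le c\le Z$. Hence $\gamma\le2Z$ and $c\ge\gamma-Z\ge(1+\kappa)\gamma-2Z$.

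Averaging, we get
$$y\langle G_{W_t}(x),W^*\rangle\ge(1+8\epsilon)(1-3\epsilon)-3\epsilon\ge1+2h.$$
Furthermore, $\|W_\tau-W^*\|^2\le\kappa^2H(\bar\gamma_1(\tau)+\bar\gamma_{-1}(\tau))=O(n\epsilon^2)=o(1)$. The theorem follows from Lemma A.1. $\square$

## C Proof of Theorem 7.1

### C.1 Notations

We restrict all filters to the $2n$ patterns that occur in $\mathcal D_{par}$. Set
$$H=2q8^q=O(n^{0.6}\log n),\qquad\nu=\sigma/n^3,\qquad Y_t=2^{-q}ht/q.$$
In Sections C.1 and C.2 we consider the free process for $t\le H/h$.

Here drifts are computed under $\mathcal D_{par}$ rather than $S$. The *error* of a step is the increment minus $h$ times this drift. By Eq. 4, the frequency of each image in $S$ is within $\sigma n^{-6}$ of $2^{-q}$. Thus the sum of the errors over any time interval has $\ell_1$ norm at most
$$2\sqrt{2n}\max_t\|M_t\|_2+H2^q\sigma n^{-6}.\tag{8}$$

The *height* of a block is its largest coordinate, and its *leader* is the coordinate that is largest at time $0$. We rank blocks by decreasing height. A filter is *split at $\omega$* if its $q$ lowest blocks are those of $A_\omega$.

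A filter has *type $\omega$* if one of the following holds at time $0$:

- It is split at $\omega$.
- The blocks of ranks $q$ and $q+1$ form a pair, and exchanging them makes it split at $\omega$.

A *detector of $\omega$* is a $w$-filter of type $\omega$ if $\chi(\omega)=-1$, and a $u$-filter of type $\omega$ if $\chi(\omega)=1$. Two types of the same filter have opposite parities, so a filter is a detector of at most one $\omega$.

Define idealized weights $\bar W_t$ as follows. A detector of $\omega$ has value $Y_t$ on the leaders of the $q$ blocks outside $A_\omega$. All other entries of $\bar W_t$ are zero.

Let $R$ be the initial $\ell_\infty$ norm of a filter. The filter is *regular* if:

- (a) its $2n$ initial coordinates and the number $0$ are pairwise at least $20\nu$ apart;
- (b) all initial heights exceed $0$ and both discriminative coordinates;
- (c) the quantity in Eq. 8 is at most $\nu$.

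For a regular filter, $h\le\nu\le R/20$.

### C.2 Auxiliary Lemmas

**Lemma C.1.** *There is $p\ge4^{-q}$ such that the following hold with probability $1-o(1)$. Each $\omega$ has between $(p-n^{-2})k$ and $(p+n^{-2})k$ detectors. At most $O(kq^2/n)$ filters are not regular. The average of $R$ is $O(\sigma\sqrt{\log n})$.*

*Proof.* Paired blocks have equal sizes, so the probability $p$ of type $\omega$ does not depend on $\omega$. Let $L=\min_lL_l$. Each ranking of the blocks has probability at least $(\frac L{L+1})^{2q}/(2q)!\ge\frac1{2(2q)!}$. Hence $p\ge\frac12\binom{2q}q^{-1}\ge4^{-q}$.

Condition (a) fails with probability $O(n^2\nu/\sigma)=O(1/n)$. Condition (b) fails with probability at most $2q(\frac2{L+2}+2^{-L})=O(q^2/n)$. These events and the types are independent across filters, so Hoeffding's inequality applies.

By Eq. 5, condition (c) fails with probability $O(H/n^2)=o(1/n)$. By Markov's inequality, with probability $1-o(1)$ it fails for at most $k/n$ filters. The last claim follows from Gaussian concentration. $\square$

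**Lemma C.2.** *Suppose that all heights of a $w$-filter exceed $0$, $w_1$ and $w_2$. If the filter is not split, its drift is zero. If it is split at $\omega$, the top coordinate of the block of rank $q+1$ has drift $\chi(\omega)2^{-q}$, that of rank $q$ has drift $-\chi(\omega)2^{-q}$, and all other drifts are zero.*

*Proof.* The top coordinate of a block is selected exactly on the backgrounds that contain this block and no higher block. These form a subcube of $\{0,1\}^q$, possibly empty. The sum of $\chi$ over a subcube vanishes unless it is a single point. This happens only if the $q$ highest blocks come from distinct pairs and the block has rank $q$ or $q+1$. The point is $\omega$ for rank $q+1$, and a neighbor of $\omega$ for rank $q$. $\square$

**Lemma C.3.** *Every regular filter stays within $O(R)$ of its row of $\bar W_t$ in $\ell_\infty$ norm.*

*Proof.* By symmetry we consider a $w$-filter. A coordinate decreases only while positive, so all coordinates stay above or equal to $-R$. We distinguish four cases according to the initialization.

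**Case 1: the filter is not split.** While the ranking is unchanged the drift is zero, so every coordinate stays within $\nu$ of its initial value. By (a), the ranking never changes.

**Case 2: the filter is split at $\omega$ with $\chi(\omega)=-1$.** Consider the $q$ leaders outside $A_\omega$. We prove a more general claim. Suppose that at some time $t_0$ each of them exceeds, by at least $4\nu$, the rest of its block, all coordinates in $A_\omega$, and $w_1,w_2,0$. Suppose also that $\|w(t_0)\|_\infty\le2R$ and $Y_{t_0}\le2R$. Then the lemma holds for $t\ge t_0$. In the present case we take $t_0=0$.

While these leaders remain above the listed values, every training image other than that of $\omega$ selects its highest such leader. The image of $\omega$ is negative, so no other coordinate increases. By the subcube argument of Lemma C.2, the lowest of the $q$ leaders has drift $2^{-q}$ and the others have drift zero. Thus no leader falls by more than $\nu$, and this situation persists.

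The sum of the leaders increases by $q(Y_t-Y_{t_0})$, up to an error of $\nu$. A leader has zero drift whenever it is above another one. Considering the last time that it was not above that leader (or $t_0$), we see that two leaders differ by at most $2R+h+\nu$. Therefore each equals $Y_t+O(R)$.

In the remaining cases the filter is split at $\omega$ with $\chi(\omega)=1$. Let $E$ and $C$ be the blocks of ranks $q$ and $q+1$, with heights $e(t)$ and $c(t)$. Let $J=[c(0)-6\nu,\ e(0)+6\nu]$. While both heights lie in $J$, Lemma C.2 and induction show that coordinates outside $C\cup E$ have zero drift and move by at most $\nu$. In particular, $C$ and $E$ keep the two middle ranks.

**Case 3: $C$ and $E$ are not a pair.** When $e>c$, the top coordinates of $C$ and $E$ have drifts $2^{-q}$ and $-2^{-q}$. When $c>e$, the filter is not split and the drift is zero. Hence
$$c(t)\ge c(0)-\nu,\qquad e(t)\le e(0)+\nu.\tag{9}$$
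It follows that a coordinate of $C$ has zero drift above $e(0)+\nu$, and so never exceeds $e(0)+2\nu+h$. Likewise, the leader of $E$ has zero drift below $c(0)-\nu$, and never falls below $c(0)-2\nu-h$. Both heights therefore stay in $J$, and $\|w(t)\|_\infty\le2R$. This filter is not a detector, so the claim holds.

**Case 4: $C$ and $E$ are a pair.** The filter is a detector of the point $\omega'$ obtained by flipping this pair in $\omega$. In either order of $C$ and $E$, their top coordinates have drifts $2^{-q}$ and $-2^{-q}$, respectively. So Eq. 9 holds, and the leader of $C$ remains its top coordinate.

Let $t_0$ be the first time with $c\ge e+4\nu$. Through time $t_0$ we have $c\le e+4\nu+h$, so both heights stay in $J$ by Eq. 9. For these times, $\|w(t)\|_\infty\le2R$ and $2^{-q}ht\le e(0)-c(0)+7\nu\le2R$. This proves the claim up to $t_0$. At time $t_0$, the hypotheses of Case 2 hold for $\omega'$. $\square$

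### C.3 Finishing the Proof of Theorem 7.1

Let $\epsilon=n^{-0.38}$. Any filter is within $R+2H$ of its idealized row. By Lemmas C.1 and C.3, in the free process,
$$\frac1k\sum_{\text{filters}}\|w(t)-\bar w(t)\|_\infty=O\left(\sigma\sqrt{\log n}+Hq^2/n\right)\le\epsilon/2.\tag{10}$$

Let $x$ be either of the two images with background $A_\omega$. An idealized detector of $\omega'$ has value $Y_t\mathbb 1\{\omega'\ne\omega\}$ on $x$ and output sign $-\chi(\omega')$. Since $-\sum_{\omega'\ne\omega}\chi(\omega')=\chi(\omega)$,
$$|N_{\bar W_t}(x)-\chi(\omega)pY_t|\le2^qn^{-2}Y_t\le\epsilon/2.\tag{11}$$
Thus $|N_{W_t}(x)-\chi(\omega)pY_t|\le\epsilon$. At the end of the horizon $pY_t\ge2-o(1)$, so $1\le\tau\le H/h$.

Write $Y=Y_\tau$ and $\bar W=\bar W_\tau$. Considering times $\tau-1$ and $\tau$ gives $|pY-1|\le2\epsilon$. Therefore
$$|N_{W_\tau}(x)-\chi(\omega)|\le3\epsilon,\qquad Y\le2\cdot4^q,\qquad\|\bar W\|^2\le2q2^qY.\tag{12}$$

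It remains to apply Lemma A.1. Take $W^*=W_\tau+\kappa\bar W$ with $\kappa=10\epsilon$. Then
$$D=\kappa\|\bar W\|=O\big(\epsilon\sqrt{q8^q}\big)=o(1).$$
Suppose that $t\ge\tau$ and $\|W_t-W_\tau\|\le2D$, and let $(x,y)$ be a training image.

A filter with $\|w(t)-\bar w\|_\infty<Y/2$ selects a coordinate in the support of $\bar w$ whenever $x$ contains one. So it contributes equally to $\langle G_{W_t}(x),\bar W\rangle$ and $N_{\bar W}(x)$. For any other filter the contributions differ by at most $Y/k$.

Each of these other filters has $\|w(\tau)-\bar w\|_\infty\ge Y/4$ or $\|w(t)-w(\tau)\|_2\ge Y/4$. By Eq. 10 and Markov's inequality, there are at most $k(2\epsilon/Y+64D^2/Y^2)$ of them. Hence
$$\left|\langle G_{W_t}(x),\bar W\rangle-N_{\bar W}(x)\right|\le2\epsilon+128\kappa^2q2^q\le3\epsilon,$$
where we used $\epsilon q2^q=o(1)$. By Eq. 11, $y\langle G_{W_t}(x),\bar W\rangle\ge1-6\epsilon$. Using Eq. 10 once more,
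$$y\langle G_{W_t}(x),W^*\rangle\ge(1+10\epsilon)(1-6\epsilon)-\epsilon\ge1+2h.$$
By Lemma A.1, SGD reaches zero loss and the outputs change by at most $3D=o(1)$ after time $\tau$. Together with Eq. 12, this proves the theorem. $\square$
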